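# Iterations versus Samples in Stochastic Composite Optimization with Unknown Curvature: A Fibonacci Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly convex stochastic composite problems with condition number $\kappa$. The objective grows quadratically in a norm $\|\cdot\|_H$ that the algorithm does not know, and the gradient noise has variance at most $\tau$ in the dual norm. If $H$ were known, a small accuracy $\varepsilon$ would cost about $\sqrt\kappa$ iterations and $\tau/\varepsilon$ samples. We show that without $H$ these two costs compete, and we determine their worst-case trade-off in high dimension, up to powers of $\log\log\kappa$ and a factor $\log(1/\varepsilon)$ in the iteration count. On a logarithmic scale the trade-off is a polygon with infinitely many sides, described by the Fibonacci numbers. With about $\sqrt\kappa$ iterations, about $\kappa\tau/\varepsilon$ samples are necessary. With unlimited iterations and small $\varepsilon$, the optimal number of samples is about $\kappa^{(\sqrt5-1)/2}\tau/\varepsilon$. A new multirate accelerated proximal gradient method attains the whole curve. The matching lower bound covers all randomized algorithms and all data-driven sample size rules.

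## 1. Introduction

Many problems in operations research and machine learning ask for the minimizer of a smooth function, observed through sampled gradients, plus a known nonsmooth term. A method for such a problem pays two costs. The first is the number of iterations, which must be carried out in sequence. The second is the number of samples, many of which can be drawn in parallel.

Acceleration reduces the first cost, and the choice of sample sizes governs the second (Byrd et al. 2012, Bollapragada et al. 2018, Pasupathy et al. 2018). Zhu et al. (2025) combine accelerated proximal steps with adaptive sampling in order to make both costs optimal. They measure sample optimality by the order $1/\Gamma$ of the squared error after $\Gamma$ samples, and they turn to a central limit theorem to discuss efficiency. The order $1/\Gamma$ leaves a constant undetermined, and in an ill-conditioned problem this constant matters a great deal.

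There are two standard candidates for the constant. Let $\mu$ be the strong convexity parameter, $H$ the Hessian at the solution, and $\Sigma$ the noise covariance. The first candidate is $\operatorname{tr}(\Sigma)/\mu$, which charges all noise to the flattest direction. It is compatible with acceleration (Ghadimi and Lan 2013). Bollapragada and Gupta (2025) and Ji and Lan (2026) obtain simultaneous iteration and sample guarantees with adaptive sample sizes, also in terms of the Euclidean variance. The second candidate is $\operatorname{tr}(H^{-1}\Sigma)$, which comes from the central limit theorem of Polyak and Juditsky (1992). It is invariant under linear changes of variables, and it can be smaller than the first by a factor as large as the condition number $\kappa$.

For quadratic objectives, averaging attains the smaller constant in finite samples without knowing $H$ (Bach and Moulines 2013). Under additive noise it does so together with acceleration (Dieuleveut et al. 2017). Finite-sample results beyond quadratics assume a regular Hessian or regular sample gradients, and they contain remainder terms or sample thresholds that depend on this regularity (Moulines and Bach 2011, Frostig et al. 2015, Li et al. 2022, Jiang and Pananjady 2026). We therefore ask the following question. Given only smoothness, convexity and finite variance, how much can an algorithm gain from curvature that it does not know, and how many iterations does the gain cost?

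We answer this question for objectives with quadratic growth in an unknown norm $\|\cdot\|_H$ and noise of variance at most $\tau$ in the dual norm. Our contributions are the following.

1. We introduce a multirate accelerated proximal gradient method. It runs $O(\log\log\kappa)$ accelerated recursions at different speeds, all sharing one Euclidean proximal step. The method takes the scalar problem parameters as input and never estimates $H$.

2. For every $\Lambda$ between $\kappa^{(\sqrt5-1)/2}$ and $\kappa$, we show that the method reaches accuracy $\varepsilon$ in about $\mathcal T(\kappa,\Lambda)$ iterations. It uses about $\Lambda\tau/\varepsilon$ samples, plus on average at most three per iteration. The function $\mathcal T$ is given explicitly in (2).

3. We prove a matching lower bound for every such $\Lambda$, in dimension polynomial in $\kappa$ and logarithmic in $\tau/\varepsilon$. We also show that no number of iterations brings $\Lambda$ below $\kappa^{(\sqrt5-1)/2}$.

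Here "about", "matching" and "below" ignore powers of $\log\log\kappa$, as well as the usual logarithm of the accuracy in the iteration count. Carmon and Hinder (2024) study the related cost of not knowing scalar problem parameters. To our knowledge, neither the trade-off above nor its limiting exponent was known.

Section 2 states the problem and the algorithm. Sections 3 and 4 give the upper and lower bounds, and Section 5 concludes. The proofs are in Appendices A and B.

## 2. Problem Formulation

Consider the problem
$$
\min_{x\in\mathbb R^d}\ \{F(x):=f(x)+h(x)\}. \tag{1}
$$
We write $\|\cdot\|$ for the Euclidean norm and set $\|x\|_H^2=x^\top Hx$. The letters $c$ and $C$ denote positive absolute constants, whose values may change from line to line.

**Assumption 1.** The function $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient, where $\mu>0$ and $\kappa:=L/\mu\ge4$. The function $h$ is proper, closed and convex. The starting point satisfies $F(x_0)-F(x^\star)\le\Delta$, where $x^\star$ solves (1).

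**Assumption 2.** There is a symmetric matrix $H\succeq\mu I$ such that, for all $x\in\mathbb R^d$:

(i) $F(x)-F(x^\star)\ge\frac12\|x-x^\star\|_H^2$;

(ii) the gradient estimator satisfies $\mathbb E[g(x,\xi)]=\nabla f(x)$ and $\mathbb E\|g(x,\xi)-\nabla f(x)\|_{H^{-1}}^2\le\tau$.

With $H=\mu I$ and $\tau=\sigma^2/\mu$, Assumption 2 is the usual bounded variance model. For a quadratic with Hessian $H$ and noise covariance $\Sigma$, it holds with $\tau=\operatorname{tr}(H^{-1}\Sigma)$.

If $H$ is known, the method of Lan (2012) can be run in the norm $\|\cdot\|_H$, with batches and restarts. It then needs $O(\sqrt\kappa\log(\Delta/\varepsilon))$ iterations and $O(\tau/\varepsilon)$ samples beyond one per iteration. In this paper $H$ is unknown.

**Definition 1 (sampling algorithm).** An algorithm is given $h$, $x_0$, $\mu$, $L$, $\tau$, $\Delta$ and $\varepsilon$, and it may be randomized. In each *iteration* it selects finitely many points and then evaluates $g$ at these points, at least once at each. The order and number of evaluations may depend on everything observed so far. The draws of $\xi$ are independent, and one draw may be used at several points of the same iteration. Each evaluation counts as one *sample*. A *$(T,\Gamma)$-algorithm* returns a point $\hat x$ after at most $T$ iterations and $\Gamma$ samples, whatever responses it receives.

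This definition covers every adaptive sampling test that can be computed from sampled gradients.

### 2.1. Multirate Sampling Scheme

Let $\varphi=(1+\sqrt5)/2$. Let $a_0=0$, $a_1=1$ and $a_{k+1}=a_k+a_{k-1}$ be the Fibonacci numbers, extended by $a_{-1}=1$ and $a_{-2}=-1$. For $\Lambda\in[\kappa^{1/\varphi},\kappa]$, define
$$
S_j:=\kappa^{(1+a_{2j})/2}\,\Lambda^{(1-a_{2j+1})/2}\quad(j\ge-1),
\qquad
\mathcal T(\kappa,\Lambda):=\sup_{j\ge0}S_j
=\sup\Big\{\sqrt\kappa,\ \frac{\kappa}{\Lambda^{1/2}},\ \frac{\kappa^2}{\Lambda^2},\ \frac{\kappa^{9/2}}{\Lambda^6},\ \dots\Big\}. \tag{2}
$$
Put $\ell:=\lceil\log_2\log_2\kappa\rceil$. Both the algorithm and the lower bound are built on the following sequence.

**Lemma 1.** *There are an integer $1\le J\le\ell$ and powers of two*
$$
1=T_{-1}<T_0<\dots<T_{J-1}=T_J=T_{J+1}
$$
*with the following properties, where*
$$
\Lambda_j:=\frac{T_j^6}{\kappa\,T_{j-1}^2T_{j+1}^2}\qquad(0\le j\le J). \tag{3}
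$$

*(i) We have $\sqrt\kappa/2<T_0\le\sqrt\kappa$, and $T_j\le4T_0T_{j-1}$ for all $j\ge0$. Moreover, $\mathcal T(\kappa,\Lambda)/8\le T_J\le\mathcal T(\kappa,\Lambda)\le\kappa$.*

*(ii) $\Lambda_j\le64\Lambda$ for all $0\le j\le J$.*

*(iii) $\Lambda_j\ge\Lambda/64$ for $0\le j\le J-2$. If $\Lambda=\kappa^{1/\varphi}$, this also holds for $j=J-1$ and $j=J$.*

The idea behind the algorithm is as follows. In an accelerated method, the noise enters the analysis through its inner product with $z-x^\star$, where $z$ is the output of the proximal step. A penalty $\|z-x^\star\|_H^2$ would absorb this term. That penalty is unknown, but by Assumption 2(i) the objective itself dominates it. We therefore penalize $z$ by a small multiple of $F$.

The new penalty must also be sampled. We handle it by a second, faster accelerated recursion, whose noise is absorbed by a third recursion, and so on. If level $j$ makes about $T_j$ updates, it turns out to need about $\Lambda_j\tau/\varepsilon$ samples. Making these costs equal gives
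$$
\log T_{j+1}=3\log T_j-\log T_{j-1}-\tfrac12\log(\kappa\Lambda).
$$
The characteristic roots of this recurrence are $\varphi^2$ and $\varphi^{-2}$, which explains the form of (2).

Let $A$ be the power of two in $[64J,128J)$, and set $M_{-1}=1$. For $0\le j\le J+1$, set
$$
M_j=AT_j,\qquad q_j=\frac{M_j}{M_{j-1}},\qquad
\omega_j=\frac{T_j^2}{T_0^2\,T_{j-1}},\qquad
m^j_i=q_j+1+\big((i-1)\bmod q_j\big).
$$
Thus $\omega_0=1$, $q_J=1$ and $\omega_{J+1}=\omega_J$. An epoch has $M_J$ iterations. Each level $j\in\{0,\dots,J\}$ divides the epoch into $M_j$ consecutive *blocks* of equal length.

**Algorithm 1 (multirate accelerated proximal gradient method).** Set $\hat x=x_0$ and $\bar\Delta=\Delta$. While $\bar\Delta>\varepsilon$, run the following epoch.

1. For each level $j$, set $x_0^j=w_0^j=\hat x$ and
$$
K_j=\Big\lceil\frac{16(J+1)\,\tau\,\omega_j^2}{\omega_{j+1}\bar\Delta}\Big\rceil .
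$$

2. For $s=1,\dots,M_J$, let $i=i(j,s)$ be the block of level $j$ that contains $s$, and do the following.

   (a) For each level $j$ whose block starts at $s$, let $g_i^j$ be the mean of $K_j$ new gradient samples at
   $$y_i^j=\frac{(m_i^j-1)x_{i-1}^j+w_{i-1}^j}{m_i^j}.$$

   (b) Compute
   $$
   z_s=\operatorname*{argmin}_z\ \sum_{j=0}^J\omega_j\Big\{\langle g_i^j,z\rangle+h(z)+\frac{L}{2q_j}\|z-w_{i-1}^j\|^2\Big\}.
   $$

   (c) For each level $j$ whose block ends at $s$, let $w_i^j$ be the average of the points $z$ computed in that block, and set
   $$x_i^j=\frac{(m_i^j-1)x_{i-1}^j+w_i^j}{m_i^j}.$$

3. Set $\hat x=x^0_{M_0}$ and replace $\bar\Delta$ by $7\bar\Delta/8$.

Step 2(b) is a single evaluation of the Euclidean proximal operator of a multiple of $h$.

Each level uses the three-sequence form of acceleration (Auslender and Teboulle 2006, Lan 2012). Updating different gradients at different rates is the idea of gradient sliding (Lan 2016, Lan and Ouyang 2022), and the restarts follow Ghadimi and Lan (2013). The new element is that all levels work on the same objective, and each level absorbs the noise of the preceding one.

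## 3. Complexity Analysis

This section gives the iteration and sample complexity of Algorithm 1. The parameter $\Lambda$ selects a point on the trade-off curve.

**Theorem 1 (Iteration and Sample Complexity).** *Suppose that Assumptions 1 and 2 hold with $\tau>0$. Let $\Lambda\in[\kappa^{1/\varphi},\kappa]$ and $0<\varepsilon\le\Delta/2$. Then Algorithm 1 returns $\hat x$ with $\mathbb E[F(\hat x)]-F(x^\star)\le\varepsilon$. Its numbers of iterations and samples satisfy*
$$
T\le C\,\ell\;\mathcal T(\kappa,\Lambda)\log\frac\Delta\varepsilon,
\qquad
\Gamma\le C\,\ell^3\,\Lambda\,\frac\tau\varepsilon+3T .
$$

The bounds do not depend on the dimension. They require no regularity of $\nabla^2f$ or of $g(\cdot,\xi)$.

In logarithmic coordinates, the graph of $\mathcal T$ is a convex polygon with corners at $\log_\kappa\Lambda=a_{2j-1}/a_{2j}$ for $j\ge1$. The first corners and their limit are listed below.

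| | $j=1$ | $j=2$ | $j=3$ | $j=4$ | $j\to\infty$ |
|---|---|---|---|---|---|
| Iterations, $\log_\kappa\mathcal T$ | $1/2$ | $2/3$ | $3/4$ | $11/14$ | $\varphi/2\approx0.809$ |
| Samples, $\log_\kappa\Lambda$ | $1$ | $2/3$ | $5/8$ | $13/21$ | $1/\varphi\approx0.618$ |

When $H\preceq LI$, the Euclidean variance is at most $L\tau$, so the classical accelerated bound gives the first column. The other columns improve its sample complexity by a power of $\kappa$.

## 4. Lower Bound Analysis

We now show that no sampling algorithm improves on this curve.

**Theorem 2 (Lower Bound).** *There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge C$, $\tau>0$, $0<\varepsilon\le\Delta/C$ and $d\ge C\kappa^5\log(\kappa+\tau/\varepsilon)$. Consider a $(T,\Gamma)$-algorithm that satisfies one of the following conditions:*

*(i) for some $\Lambda\in[\kappa^{1/\varphi},\kappa]$, both $T\le c\,\ell^{-1/2}\,\mathcal T(\kappa,\Lambda)$ and $\Gamma\le c\,\ell^{-4}\Lambda\tau/\varepsilon$;*

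*(ii) $\Gamma\le c\,\ell^{-4}\kappa^{1/\varphi}\tau/\varepsilon$, with $T$ arbitrary.*

*Then there is a problem on $\mathbb R^d$ with $h=0$ that satisfies Assumptions 1 and 2 and on which*
$$
\mathbb P\Big\{\frac\mu2\|\hat x-x^\star\|^2\ge2\varepsilon\Big\}\ge\frac45 .
$$
*In particular, $\mathbb E[F(\hat x)]-F(x^\star)>\varepsilon$.*

The construction starts from the chain function of Nesterov (2004). It uses the rarely informative gradient estimators of Arjevani et al. (2023), and a random rotation as in Woodworth and Srebro (2016) and Carmon et al. (2020). The new feature is a chain with links of several lengths. Short links supply the curvature that allows long links to be hidden at a small cost in $\|\cdot\|_{H^{-1}}$. Crossing the chain by links of the $j$-th length takes about $\Lambda_j\tau/\varepsilon$ samples, where $\Lambda_j$ is the same quantity (3) that governs Algorithm 1.

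**Corollary 1.** *Let $\kappa,\tau,\varepsilon,\Delta$ and $d$ be as in Theorem 2. Call an algorithm accurate if $\mathbb E[F(\hat x)]-F(x^\star)\le\varepsilon$ on every problem on $\mathbb R^d$ that satisfies Assumptions 1 and 2.*

*(a) Every accurate $(T,\Gamma)$-algorithm satisfies*
$$
\Gamma\cdot\max\{T^2,\kappa\}\ \ge\ c\,\ell^{-5}\,\kappa^2\,\frac\tau\varepsilon .
$$

*(b) If $\tau/\varepsilon\ge\kappa^{1/5}\log(\Delta/\varepsilon)$, then the least sample budget $\Gamma^\star$ of an accurate algorithm satisfies*
$$
c\,\ell^{-4}\ \le\ \frac{\Gamma^\star}{\kappa^{(\sqrt5-1)/2}\,\tau/\varepsilon}\ \le\ C\,\ell^{3}.
$$

By part (a), an accurate method with $O(\sqrt\kappa)$ iterations needs about $\kappa$ times as many samples as a method that knows $H$, whatever its sample size rule. By part (b), additional iterations remove a polynomial part of this loss, but not all of it.

These are worst-case statements, and the hard problem depends on $\varepsilon$. They do not conflict with central limit theorems for a fixed regular problem, or with optimality results stated in terms of the Euclidean variance.

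## 5. Conclusions

We have determined, up to logarithmic factors, the worst-case trade-off between iterations and samples for high-dimensional composite problems with quadratic growth in an unknown norm. One sequence of scales yields both the algorithm and the hard problem.

Several questions remain. The noise in our lower bound depends on the query point and takes rare large values, so the trade-off under additive Gaussian noise may be different. The lower bound does not contain the factor $\log(\Delta/\varepsilon)$ in the iteration count. Finally, Algorithm 1 takes $\mu$, $L$, $\tau$ and $\Delta$ as input, and it would be useful to replace its sample sizes by adaptive tests.

## Appendix A. Proofs for Sections 2 and 3

We first analyze one epoch, and then prove Lemma 1 and Theorem 1. Write $D(x)=F(x)-F(x^\star)$.

### A.1. Auxiliary Lemma

**Lemma 2.** *Suppose that Assumptions 1 and 2 hold. An epoch of Algorithm 1 started at a fixed point $\bar x\in\operatorname{dom}h$ ends at a point $\hat x$ with*
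$$
\mathbb E[D(\hat x)]\le\tfrac34D(\bar x)+\tfrac18\bar\Delta .
$$

*Proof.* All iterates lie in $\operatorname{dom}h$. They are square integrable, because $\nabla f$ and the proximal operator are Lipschitz and the noise has bounded variance. Let $\zeta_i^j=g_i^j-\nabla f(y_i^j)$.

**Step 1: the shared proximal step.** Define the convex functions
$$
B_i^j(z)=\langle g_i^j,z-x^\star\rangle+h(z)-h(x^\star)
+\frac L{2q_j}\Big(\|z-w_{i-1}^j\|^2+\|z-x^\star\|^2-\|w_{i-1}^j-x^\star\|^2\Big).
$$
The objective in Step 2(b) is strongly convex with parameter $\sum_j\omega_jL/q_j$. Comparing its values at $z_s$ and $x^\star$ gives $\sum_j\omega_jB^j_{i(j,s)}(z_s)\le0$. Average over $s$ and apply Jensen's inequality within each block. This yields
$$
\sum_{j=0}^J\frac{\omega_j}{M_j}\sum_{i=1}^{M_j}B_i^j(w_i^j)\le0. \tag{4}
$$

**Step 2: a single level.** Fix $j$ and omit it from the notation. We have $x_i-y_i=(w_i-w_{i-1})/m_i$ and $m_i\ge q$. Smoothness and convexity of $f$ give
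$$
\begin{aligned}
m_if(x_i)&\le m_i\big[f(y_i)+\langle\nabla f(y_i),x_i-y_i\rangle\big]+\frac L{2q}\|w_i-w_{i-1}\|^2\\
&\le(m_i-1)f(x_{i-1})+f(x^\star)+\langle\nabla f(y_i),w_i-x^\star\rangle+\frac L{2q}\|w_i-w_{i-1}\|^2 .
\end{aligned}
$$
Adding $m_ih(x_i)\le(m_i-1)h(x_{i-1})+h(w_i)$, we obtain
$$
m_iD(x_i)-(m_i-1)D(x_{i-1})\le B_i(w_i)-\langle\zeta_i,w_i-x^\star\rangle
+\frac L{2q}\big(\|w_{i-1}-x^\star\|^2-\|w_i-x^\star\|^2\big). \tag{5}
$$
Put $X_r^j=x^j_{rq_j}$ for $0\le r\le M_{j-1}$. As $i$ runs from $(r-1)q+1$ to $rq$, the weight $m_i$ runs from $q+1$ to $2q$. Over this range the left side of (5) sums to $q\,[2D(X_r^j)-D(X_{r-1}^j)]$.

In the same way, summing $m_ix_i-(m_i-1)x_{i-1}=w_i$ over this range shows that
$$
2X_r^j-X_{r-1}^j=w_r^{j-1}\qquad(1\le j\le J). \tag{6}
$$

**Step 3: summing the levels.** Multiply (5) by $\omega_j/M_j$ and sum over $i$ and $j$. Use (4), the identity $\hat x=X_1^0$, the bound $D\ge0$, and $\frac L2\|\bar x-x^\star\|^2\le\kappa D(\bar x)$. The result is
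$$
2D(\hat x)+\sum_{j=1}^J\frac{\omega_j}{M_{j-1}}\sum_{r=1}^{M_{j-1}}D(X_r^j)
\le\beta D(\bar x)-\sum_{j=0}^J\frac{\omega_j}{M_j}\sum_{i=1}^{M_j}\langle\zeta_i^j,w_i^j-x^\star\rangle, \tag{7}
$$
where, by Lemma 1(i) and $A\ge64J$,
$$
\beta=1+\sum_{j=1}^J\frac{\omega_j}{M_{j-1}}+\kappa\sum_{j=0}^J\frac{\omega_jM_{j-1}}{M_j^2}
\le1+\frac{16J}A+\frac{4(J+1)}A\le\frac32 .
$$

**Step 4: absorbing the noise.** Fix $j$ and let $k=\min\{j+1,J\}$. Then $M_{k-1}=M_j$ and $\omega_k=\omega_{j+1}$. Levels $J-1$ and $J$ have the same blocks, so (6) gives $w_i^j=2X_i^k-X_{i-1}^k$ for every $j$, including $j=J$. By Young's inequality and Assumption 2(i),
$$
-\omega_j\langle\zeta_i^j,w_i^j-x^\star\rangle
\le\frac{\omega_k}2D(X_i^k)+\frac{4\omega_j^2}{\omega_{j+1}}\|\zeta_i^j\|_{H^{-1}}^2
+\omega_j\langle\zeta_i^j,X_{i-1}^k-x^\star\rangle .
$$
Each $k\in\{1,\dots,J\}$ arises from at most two values of $j$. Hence the terms containing $D(X_i^k)$ are absorbed by the left side of (7).

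The point $X_{i-1}^k$ is determined before $g_i^j$ is sampled, so the last term has mean zero. Also $\mathbb E\|\zeta_i^j\|_{H^{-1}}^2\le\tau/K_j$. Therefore
$$
2\,\mathbb E[D(\hat x)]\le\frac32D(\bar x)+4\tau\sum_{j=0}^J\frac{\omega_j^2}{\omega_{j+1}K_j}
\le\frac32D(\bar x)+\frac{\bar\Delta}4.\qquad\square
$$

### A.2. Proof of Lemma 1

We have $S_{-1}=1$ and $S_0=\sqrt\kappa$. The identity $a_{k+2}+a_{k-2}=3a_k$ gives
$$
\frac{S_j^6}{\kappa S_{j-1}^2S_{j+1}^2}=\Lambda\qquad(j\ge0). \tag{8}
$$
Write $\Lambda=\kappa^{1/\varphi+\theta}$ with $\theta\ge0$, and let $r_j=S_j/S_{j-1}$. The identity $a_{k-1}-a_k/\varphi=(-1/\varphi)^k$ gives, for $j\ge0$,
$$
\log_\kappa r_j=\tfrac12\big(\varphi^{-2j}-\theta a_{2j}\big),\qquad
\log_\kappa\frac{S_j^2}{\kappa\Lambda}=-\varphi^{-2j-1}-\theta a_{2j+1}. \tag{9}
$$
It follows that $r_j\le\sqrt\kappa$, that $\log r_{j+1}\le\varphi^{-2}\log r_j$, and that $\mathcal T^2\le\kappa\Lambda\le\kappa^2$.

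Let $J$ be the first index with $r_J<2$. Then $J\ge1$ because $r_0=\sqrt\kappa\ge2$. Also $J\le\ell$, because $\varphi^{2\ell}>\log_2\kappa$.

For $j\le J-1$, let $T_j$ be the largest power of two not exceeding $S_j$. These numbers increase strictly, since $r_j\ge2$ in this range. Set $T_{J+1}=T_J=T_{J-1}$.

For $j\ge J$, we have $\log_2(S_j/S_{J-1})\le\sum_{i\ge0}\varphi^{-2i}<2$. Thus $\mathcal T\le4S_{J-1}\le8T_J$. For $0\le j\le J-1$, we have $T_j/T_{j-1}\le2r_j\le4T_0$. This proves (i).

For $j\le J-2$, (8) gives $\Lambda/64\le\Lambda_j\le16\Lambda$. Since $T_J>S_J/4$, it also gives $\Lambda_{J-1}\le64\Lambda$. Moreover, $\Lambda_J=T_J^2/\kappa\le\Lambda$. This proves (ii) and the first part of (iii).

If $\theta=0$, then (9) shows that $S_j$ increases to $\mathcal T=\sqrt{\kappa\Lambda}$. In this case $T_J\le S_J$, so (8) gives $\Lambda_{J-1}\ge\Lambda/64$. Finally, $T_J\ge\mathcal T/8$ gives $\Lambda_J\ge\Lambda/64$. $\square$

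### A.3. Proof of Theorem 1

By Lemma 2 and induction, $\mathbb E[D(\hat x)]\le\bar\Delta$ after every epoch. Hence the output has accuracy $\varepsilon$.

There are $\lceil\log(\Delta/\varepsilon)/\log(8/7)\rceil$ epochs. Each has $M_J\le128\ell\,\mathcal T(\kappa,\Lambda)$ iterations, which gives the bound on $T$.

For the samples, observe that
$$
\frac{T_j\omega_j^2}{\omega_{j+1}}=\frac{\kappa}{T_0^2}\Lambda_j\le256\Lambda,
\qquad
\sum_{j=0}^JM_j\le3M_J .
$$
One epoch therefore uses $\sum_jM_jK_j\le3M_J+C\ell^3\Lambda\tau/\bar\Delta$ samples. The values of $1/\bar\Delta$ sum to at most $8/\varepsilon$ over all epochs. $\square$

## Appendix B. Proofs for Section 4

Take the sequence of Lemma 1, with $\Lambda=\kappa^{1/\varphi}$ in case (ii) of Theorem 2. In this appendix we scale the sequence down, and we redefine $A$, $M_j$ and $q_j$ accordingly.

Let $A$ be the least power of two with $A^2\ge C_2J$, where the absolute constant $C_2$ is fixed in Lemma 4. Set $M_{-1}=1$ and, for $0\le j\le J+1$,
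$$
M_j=\frac{T_j}A,\qquad q_j=\frac{M_j}{M_{j-1}},\qquad n=M_J,\qquad t_j=\frac n{M_j}.
$$
For large $\kappa$, all these numbers are powers of two, and $M_0\ge4$. We have $n\le\kappa$, $t_{J-1}=t_J=1$ and $q_J=q_{J+1}=1$.

Rescaling the variable and the objective leaves $\kappa$, $\tau/\varepsilon$ and $\Delta/\varepsilon$ unchanged. We may therefore assume that
$$
\mu=M_0^{-2},\qquad \varepsilon=\frac{n\mu}{256}.
$$
Then $L=\kappa\mu\ge A^2\ge C_2J$. Since the $M_j$ at least double up to $j=J-1$,
$$
\sum_{j=0}^JM_j^{-1}\le\frac2{M_0},\qquad \sum_{j=0}^JM_j^{-2}\le2\mu. \tag{10}
$$

### B.1. Auxiliary Lemmas

Let $\rho_\delta$ be the Huber function, equal to $s^2/2$ for $|s|\le\delta$ and to $\delta|s|-\delta^2/2$ otherwise. Put $v_i^\star=\exp(-i/n)$ for all integers $i\le n$. For $v\in\mathbb R^n$, use the convention $v_i=v_i^\star$ when $i\le0$. For a displacement $e\in\mathbb R^n$, use $e_i=0$ when $i\le0$. Define
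$$
f_0(v)=\sum_{j=0}^J\sum_{i=1}^n\rho_{4/q_j}(v_{i-t_j}-v_i)
+\frac12\sum_{i=1}^nb_iv_i^2+\frac12\sum_{i=1}^n(|v_i|-1)_+^2,
$$
where
$$
b_i=\sum_{j=0}^J\Big[\big(\exp(1/M_j)-1\big)-\mathbf 1\{i+t_j\le n\}\big(1-\exp(-1/M_j)\big)\Big].
$$
We call the terms of the double sum *links*. Define a matrix $H_0\succeq\mu I$ by
$$
\|e\|_{H_0}^2=\mu\|e\|^2+\frac1{32J}\sum_{j=0}^{J-1}\frac1{q_{j+1}^2}\sum_{i=1}^n(e_{i-t_j}-e_i)^2. \tag{11}
$$

**Lemma 3.** *The function $f_0$ is $\mu$-strongly convex, has a $10J$-Lipschitz gradient, and is minimized at $v^\star$. For all $v\in\mathbb R^n$,*
$$
f_0(v)-f_0(v^\star)\ge\tfrac12\|v-v^\star\|_{H_0}^2 .
$$
*The point $v^0$ with $v_i^0=(1-2i/n)_+$ satisfies $f_0(v^0)-f_0(v^\star)\le13n\mu$.*

*Proof.* The $j$-th bracket in $b_i$ lies in $[M_j^{-2},\,2/M_j]$. It is at most $2M_j^{-2}$ except for the last $t_j$ values of $i$. By (10), $\mu\le b_i\le1$ and $\sum_ib_i\le8n\mu$. This gives strong convexity. It also shows that the gradient is Lipschitz with constant $4(J+1)+2\le10J$.

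For $1\le i\le n$, we have
$$
0\le v^\star_{i-t_j}-v^\star_i\le\frac2{M_j}\le\frac2{q_j}.
$$
So at $v^\star$ every link lies in the inner half of its quadratic range. The definition of $b_i$ then gives $\nabla f_0(v^\star)=0$.

Consequently, $f_0(v)-f_0(v^\star)$ is the sum of the Bregman divergences of the individual terms of $f_0$, taken from $v^\star$. With $e=v-v^\star$, this gives
$$
f_0(v)-f_0(v^\star)\ge\sum_{j=0}^J\sum_{i=1}^n\rho_{2/q_j}(e_{i-t_j}-e_i)
+\frac\mu2\|e\|^2+\frac12\sum_{i=1}^n(|e_i|-2)_+^2. \tag{12}
$$

Fix $j\le J-1$ and write $q=q_{j+1}$. The difference $e_{i-t_j}-e_i$ is a sum of $q$ differences of range $t_{j+1}$. As $i$ varies, each such difference occurs at most $q$ times. Jensen's inequality and the identity $\rho_{2/q}(s/q)=\rho_2(s)/q^2$ give
$$
\sum_{i=1}^n\rho_{2/q}(e_{i-t_{j+1}}-e_i)\ge\frac1{q^2}\sum_{i=1}^n\rho_2(e_{i-t_j}-e_i). \tag{13}
$$

Next, for real $s$ and $s'$,
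$$
(s-s')^2\le16\big[\rho_2(s-s')+(|s|-2)_+^2+(|s'|-2)_+^2\big]. \tag{14}
$$
Indeed, if $|s-s'|\le8$, then $\rho_2(s-s')\ge(s-s')^2/8$. Otherwise, $\max\{|s|,|s'|\}-2\ge|s-s'|/4$.

By (13) and (14), the weighted double sum in (11), without its factor $1/(32J)$, is at most $64J$ times the sum of the first and third terms on the right of (12). This proves the growth bound.

Finally, $e=v^0-v^\star$ satisfies $|e_i|\le1$ and $|e_i-e_{i-1}|\le3/n$. The last term of $f_0$ vanishes at $v^0$. Bounding each Bregman divergence from above by the corresponding quadratic gives
$$
f_0(v^0)-f_0(v^\star)\le\frac{9n}2\sum_{j=0}^JM_j^{-2}+\frac12\sum_ib_i\le13n\mu.\qquad\square
$$

We now embed $f_0$ in $\mathbb R^d$ in such a way that distant queries carry no information. Let $U\in\mathbb R^{d\times n}$ have orthonormal columns $u_1,\dots,u_n$, and let $R=\sqrt n$. Fix a smooth function $\chi_0:[0,\infty)\to[0,1]$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. Set
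$$
\chi(x)=\chi_0(\|x\|/R),\qquad \psi(v)=f_0(v)-f_0(v^\star)-\frac\mu2\|v\|^2,
$$
and define
$$
f(x)=\chi(x)\,\psi(U^\top x)+\frac\mu2\|x\|^2+C_1J\,(\|x\|-R)_+^2 .
$$

**Lemma 4.** *For suitable absolute constants $C_1$ and $C_2$, the function $f$ is $\mu$-strongly convex and has a $C_2J$-Lipschitz gradient. Its minimizer is $x^\star=Uv^\star$. With $h=0$, Assumption 2(i) holds for*
$$
H=UH_0U^\top+\mu(I-UU^\top).
$$
*The point $x_0=Uv^0$ satisfies $f(x_0)-f(x^\star)\le3328\,\varepsilon$.*

*Proof.* By Lemma 3 and $\|v^\star\|\le R$, the function $\psi$ is convex with a $10J$-Lipschitz gradient, and
$$
|\psi(v)|\le CJ(\|v\|+R)^2,\qquad\|\nabla\psi(v)\|\le CJ(\|v\|+R). \tag{15}
$$
Hence the first term of $f$ has a $C_0J$-Lipschitz gradient, for an absolute constant $C_0$.

The last term of $f$ is convex and has a $2C_1J$-Lipschitz gradient. Where $\|x\|\ge2R$, its Hessian is at least $C_1JI$. Take $C_1\ge C_0$. Then the sum of the first and last terms has nonnegative second derivative almost everywhere along every line. Inside the ball of radius $2R$ this holds because $\chi=1$, and outside it holds because the last term dominates. This proves the first claim.

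Let $f_1(x)=\psi(U^\top x)+\frac\mu2\|x\|^2$. By Lemma 3,
$$
f_1(x)=f_0(U^\top x)-f_0(v^\star)+\frac\mu2\|(I-UU^\top)x\|^2\ge\frac12\|x-x^\star\|_H^2 .
$$
If $C_1$ is large enough, (15) gives $f\ge f_1$ everywhere. Also $f=f_1$ on the ball of radius $R$, which contains $x^\star$ and $x_0$. Since $f_1(x^\star)=0$, the remaining claims follow from Lemma 3. $\square$

It remains to define the gradient estimator. For $0\le r\le n$, let $\gamma_j(v,r)$ be the gradient of the links of level $j$ that cross position $r$:
$$
\gamma_j(v,r)=\nabla_v\sum_{r<i\le\min\{r+t_j,\,n\}}\rho_{4/q_j}(v_{i-t_j}-v_i).
$$

**Lemma 5.** *For $0\le j\le J$, the vector $\gamma_j(v,r)$ is supported on coordinates at most $r+t_j$, and*
$$
\|\gamma_j(v,r)\|_{H_0^{-1}}^2\le V_j:=512\,J\,t_j\,\frac{q_{j+1}^2}{q_j^2}.
$$
*If $v_i=0$ for all $i>r$, then $\nabla\psi(v)-\sum_j\gamma_j(v,r)$ is supported on coordinates at most $r$.*

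*Proof.* The sum defining $\gamma_j$ has at most $t_j$ links, and each has derivative at most $4/q_j$ in absolute value. For every $e\in\mathbb R^n$, the Cauchy–Schwarz inequality and (11) give
$$
\langle\gamma_j,e\rangle^2\le\frac{16t_j}{q_j^2}\sum_{i=1}^n(e_{i-t_j}-e_i)^2\le V_j\|e\|_{H_0}^2 .
$$
For $j=J$, the last step uses the term with index $J-1$ in (11), which has the same range and weight.

The support of $\gamma_j$ is clear from its definition. If $v_i=0$ for all $i>r$, then every link with both ends beyond $r$ has zero derivative. So does every separable term at a coordinate beyond $r$. This proves the last claim. $\square$

Write $\nabla f(x)=G(x,U^\top x)$, where
$$
G(x,v)=\chi(x)\,U\nabla\psi(v)+\psi(v)\nabla\chi(x)
+\nabla\Big[\frac\mu2\|x\|^2+C_1J(\|x\|-R)_+^2\Big].
$$
Let $\eta=\kappa^{-2}$. Given $x$, put $v=U^\top x$. Let $r$ be the largest index with $|v_r|>\eta$, or $r=0$ if there is none. Let $\tilde v$ be $v$ with all coordinates beyond $r$ set to zero.

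Let $\xi=(\xi_0,\dots,\xi_J,\xi_*)$ consist of independent Bernoulli variables with means
$$
p_j=\min\Big\{1,\frac{2(J+1)V_j}\tau\Big\},\qquad p_*=\min\Big\{1,\frac{\varepsilon}{20\kappa\tau}\Big\}.
$$
Define
$$
g(x,\xi)=G(x,\tilde v)+\chi(x)\sum_{j=0}^J\Big(\frac{\xi_j}{p_j}-1\Big)U\gamma_j(\tilde v,r)
+\frac{\xi_*}{p_*}\big[G(x,v)-G(x,\tilde v)\big]. \tag{16}
$$

**Lemma 6.** *For large $\kappa$, the estimator (16) satisfies Assumption 2(ii).*

*Proof.* The estimator is unbiased by construction. It is exact when $\|x\|\ge3R$.

For other $x$, (15) shows that $G(x,\cdot)$ is $CJ$-Lipschitz on the ball of radius $3R$. Also $\|v-\tilde v\|^2\le n\eta^2$. Independence, Lemma 5 and $H\succeq\mu I$ give
$$
\mathbb E\|g(x,\xi)-\nabla f(x)\|_{H^{-1}}^2
\le\sum_{j=0}^J\frac{1-p_j}{p_j}V_j+\frac{20\kappa\tau}\varepsilon\cdot\frac{CJ^2n\eta^2}\mu
\le\frac\tau2+\frac{CJ^2\tau}{\kappa^3\mu^2}.
$$
Since $\mu\ge1/\kappa$ and $J\le\ell$, the last term is at most $\tau/2$ for large $\kappa$. $\square$

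### B.2. Proof of Theorem 2

Draw $U$ uniformly at random. By Lemmas 4 and 6, every realization gives a problem that satisfies Assumptions 1 and 2. We take $c\le1$, so that $\Gamma\le\kappa\tau/\varepsilon$.

**Step 1: an idealized run.** Maintain a counter $k$, initially $n/2$. Suppose that an iteration begins with counter value $k'$. After each draw in that iteration, set $k=\min\{n,\,k'+t\}$. Here $t$ is the largest $t_j$ such that $\xi_j=1$ in some draw of the iteration so far, and $t=0$ if there is none.

In the idealized run, the responses are given by (16) with two changes. The last term is dropped, and $r$ is the largest index *at most $k'$* with $|v_r|>\eta$, or $0$ if there is none.

The starting point depends only on $u_1,\dots,u_{n/2}$. By Lemma 5, each idealized response is determined by the query, the draw, $k'$ and the columns $u_1,\dots,u_k$. We may therefore generate the columns in order, as the counter reaches them. Conditional on the history, each column not yet generated is uniform on the unit sphere of a subspace of dimension at least $d-n$.

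**Step 2: coupling with the actual run.** Let $x$ with $\|x\|\le3R$ be a point selected at the start of an iteration, or the output. Let $k$ be the counter at that moment. For $i>k$, the standard bound on spherical caps gives
$$
\mathbb P\{|\langle u_i,x\rangle|>\eta\mid\text{history}\}
\le2\exp\Big(-\frac{(d-n)\eta^2}{18R^2}\Big)
\le2\exp\Big(-\frac{d-n}{18\kappa^5}\Big).
$$
There are at most $\Gamma+1$ such points and at most $n$ indices. By the assumption on $d$, none of these events occurs, with probability at least $19/20$.

Since $\Gamma p_*\le1/20$, no draw has $\xi_*=1$, again with probability at least $19/20$. Queries with $\|x\|>3R$ receive the same response in both runs.

Thus, with probability at least $9/10$, the actual and idealized runs coincide. On that event the output satisfies
$$
\|\hat x\|>3R\qquad\text{or}\qquad|\langle u_i,\hat x\rangle|\le\eta\ \text{ for all }i>k, \tag{17}
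$$
where $k$ is the final value of the counter.

**Step 3: the counter stays small.** Let $Y_j$ be the number of draws with $\xi_j=1$. By (3) and $\mu\ge A^2/\kappa$,
$$
\frac{t_j^2q_{j+1}^2}{q_j^2}=\frac{n^2M_{j-1}^2M_{j+1}^2}{M_j^6}
\le\frac{n^2A^4}{\kappa\Lambda_j}\le\frac{256\,A^2\,n\,\varepsilon}{\Lambda_j}.
$$
Since $A^2\le CJ$, it follows that
$$
\mathbb E[t_jY_j]\le\Gamma t_jp_j\le CJ^3\,n\,\frac{\Gamma\varepsilon}{\tau\Lambda_j}. \tag{18}
$$

In case (i), the levels $J-1$ and $J$ have range one. Therefore
$$
k\le\frac n2+T+\sum_{j\le J-2}t_jY_j .
$$
For small $c$, Lemma 1(i) gives $T\le n/8$. Lemma 1(iii) and (18) show that the last sum has mean at most $n/80$.

In case (ii), we use $k\le n/2+\sum_{j\le J}t_jY_j$ instead. Here Lemma 1(iii) applies to all levels, so this sum also has mean at most $n/80$.

In both cases, Markov's inequality gives $k\le3n/4$ with probability at least $9/10$.

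**Step 4: conclusion.** With probability at least $4/5$, the two runs coincide, (17) holds, and $k\le3n/4$. Consider this event.

If $\|\hat x\|>3R$, then $\|\hat x-x^\star\|^2\ge4n$. Otherwise, for every $i>3n/4$,
$$
|\langle u_i,\hat x-x^\star\rangle|\ge\exp(-1)-\eta\ge\tfrac14 ,
$$
so $\|\hat x-x^\star\|^2\ge n/64$. In either case,
$$
\frac\mu2\|\hat x-x^\star\|^2\ge\frac{n\mu}{128}=2\varepsilon .
$$
The probability bound holds on average over $U$, and hence for some fixed $U$. $\square$

### B.3. Proof of Corollary 1

For (a), let $c\le1$ be the constant of Theorem 2, and put
$$
\Lambda=\frac{c^2\kappa^2}{\ell\max\{T^2,\kappa\}}\le\kappa .
$$
If $\Lambda\ge\kappa^{1/\varphi}$, then $T\le c\,\ell^{-1/2}\kappa/\sqrt\Lambda\le c\,\ell^{-1/2}\mathcal T(\kappa,\Lambda)$. Theorem 2(i) then forces $\Gamma>c\,\ell^{-4}\Lambda\tau/\varepsilon$. If $\Lambda<\kappa^{1/\varphi}$, Theorem 2(ii) forces the same inequality. This proves (a).

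For (b), the lower bound is Theorem 2(ii). For the upper bound, apply Theorem 1 with $\Lambda=\kappa^{1/\varphi}$. By (9), $\mathcal T(\kappa,\Lambda)=\kappa^{\varphi/2}$. Since $\varphi/2-1/\varphi<1/5$, the term $3T$ is at most $C\ell\,\kappa^{1/\varphi}\tau/\varepsilon$. $\square$
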